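# How Many Summaries Does Stochastic Kriging Need for Heterogeneous Replications?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Stochastic Kriging (SK) reduces the replications of a process to one sample mean at each of its $n$ input locations. A recent transfer learning framework applies this reduction to replications that are observed at different locations and carry equicorrelated noise. In that setting, averaging can inflate the prediction variance by a factor of order $n$. We determine how far the reduction can be improved within the class of linear summaries that are fixed before the correlation $\rho\in[0,1)$ is known. In the worst case over observation patterns, $2n-2$ summaries guarantee no positive fraction of the information, $2n-1$ guarantee an absolute constant fraction, and losing nothing takes exactly $n^2$. Between these thresholds, the number needed to lose at most a fraction $\varepsilon$ is $(1+o(1))\,n\log^2(1/\varepsilon)/(4\pi^2)$ as $\varepsilon\to0$ with $\varepsilon\ge 1/n$. The upper bounds hold for any number of replications and control the variance of individualized predictions at given hyperparameters. If the noise may be any stationary process, exponentially many summaries can be necessary.

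**Index Terms—** Stochastic Kriging, Heterogeneous replications, Linear sufficiency, Lower bounds, Rational approximation

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $n,\ m$ | Numbers of locations and replications in a process |
| $S_k,\ s_k$ | Locations of the $k$th replication, and their number |
| $X$ | Map from trend values to all observations |
| $B$ | Projection replacing each replication by its average |
| $N$ | Operator multiplying the $k$th replication by $s_k$ |
| $\lambda$ | The ratio $\rho/(1-\rho)$ |
| $W,\ \Pi_W$ | A summary (a subspace), and the orthogonal projection on it |
| $J,\ J_W$ | Information in the full data and in the summary |
| $\Delta(W)$ | Worst-case fraction of information lost |
| $C,\ c$ | Positive absolute constants that may change between uses |

## 1 INTRODUCTION

Stochastic Kriging models replicated functional data as a Gaussian process trend plus noise [2]. It works with the sample means at the distinct input locations, so the size of its covariance matrix does not grow with the number of replications.

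Yao, Wu, Li and Wang [1] extend SK to transfer learning for individual units, such as batteries tested at several frequencies. Their setting has three features that matter here:

- *Different locations.* Each replication is observed on its own subset of the inputs.
- *Correlated noise.* The noise within a replication is equicorrelated, with unknown correlation [1, Eq. 12].
- *Reduction before fitting.* The source replications, and the target replications other than the unit of interest, are averaged location by location. Estimation and prediction then use only these means and the unit's own data [1, Eqs. 2, 10, 13].

The first two features make the averaging lossy. A long replication shares one offset among many observations, and a pointwise mean mixes that offset with data from other units. Any other linear reduction would also leave the reduced data exactly Gaussian, so it could replace the means in the framework of [1]. We therefore ask how large such a reduction must be to retain a given share of the information.

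The answers below concern the worst case over observation patterns and over $\rho\in[0,1)$:

- We locate two exact thresholds. A positive share can be guaranteed if and only if at least $2n-1$ summaries are kept. Everything can be retained if and only if at least $n^2$ are kept.
- We find the trade-off between them, including its leading constant. With $\ell$ summaries per location, the best loss that can be guaranteed for all $n$ is $\exp(-2\pi\sqrt\ell+O(\log\ell))$.
- We show that these guarantees fail for unrestricted stationary noise. This bears on the question of more flexible noise models raised in [1, Section 6].

Section 2 reviews related work and formulates the problem. Section 3 states the results, Section 4 works out an example, and Section 5 concludes. All proofs are in the supplementary materials that follow.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Related works in data reduction

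When the noise is independent across locations, sample means reproduce the full-data Kriging predictor [3]. For a known noise covariance, linear reductions that preserve the best linear unbiased estimator are characterized in [4], and their relative efficiency is studied in [5]. The loss of least squares under correlated noise is classically bounded by the Kantorovich inequality [6].

Equicorrelated replications form an incomplete block design with random block effects. The split into within-block and between-block information that we use goes back to Yates [7]. These works do not give the size of a reduction that must work for all correlations at once.

The closest quantitative results come from reduced bases and rational Krylov spaces for one-parameter linear systems [8], [9], and from Zolotarev bounds for Cauchy matrices [10]. Applied to replications of lengths $1,\dots,n$, they give summaries of size $O(n\log n\log(1/\varepsilon))$. We know of no earlier bound that is linear in $n$, and of no earlier lower bound over observation patterns.

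Our rational functions use the clustered nodes associated with Newman [11] and Ganelius [12]; see also [13]. Those nodes are not new. What is new is a trace bound showing that long replications matter in few directions, its use to remove the factor $\log n$, and the patterns that match the resulting bounds.

### 2.2 Problem formulation

Consider one process with $n\ge2$ locations. A *design* is a list of nonempty sets $S_1,\dots,S_m$ that covers $\{1,\dots,n\}$. Replication $k$ observes the trend $f\in\mathbb R^n$ on $S_k$, plus Gaussian noise with variance $\sigma^2$ and common correlation $\rho$. The noises of different replications are independent.

Stacking the data in $\bigoplus_k\mathbb R^{S_k}$ gives
$$y\mid f\sim \mathcal N\big(Xf,\ \sigma^2(1-\rho)V\big),\qquad V=I+\lambda NB. \tag{1}$$
Thus $V$ is the identity on $\ker B$, and it multiplies a constant vector on replication $k$ by $1+\lambda s_k$. We write $\|z\|_V^2=\langle z,Vz\rangle$.

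A *summary* is a subspace $W$ of the data space. It retains $\Pi_Wy$, which amounts to $\dim W$ numbers. The sample means correspond to $W=X\mathbb R^n$.

Up to the common scale factor in Eq. 1, the information matrices about $f$ have the quadratic forms
$$J(v)=\|Xv\|_{V^{-1}}^2,\qquad J_W(v)=\max_{w\in W}\{2\langle w,Xv\rangle-\|w\|_V^2\}. \tag{2}$$
Completing the square gives
$$J(v)-J_W(v)=\min_{w\in W}\|V^{-1}Xv-w\|_V^2. \tag{3}$$
The loss of a summary is
$$\Delta(W)=\sup_{\lambda\ge0}\ \sup_{v\ne0}\Big(1-\frac{J_W(v)}{J(v)}\Big).$$
Let $L(n,\varepsilon)$ be the least $L$ such that every design on $n$ locations has a summary with $\dim W\le L$ and $\Delta(W)\le\varepsilon$.

### 2.3 Challenges in summarizing heterogeneous replications

By Eq. 3, the $n$ numbers $X^TV^{-1}y$ suffice when $\rho$ is known. However, their weights depend on $\lambda$ through $1/(1+\lambda s_k)$, and this dependence differs for each length $s_k$. There are $\log_2 n$ scales of length. Spending $n$ summaries on each scale gives the factor $\log n$ in Section 2.1, so a bound linear in $n$ must use the structure of $X$.

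## 3 SUMMARY CONSTRUCTION AND OPTIMALITY

Unless stated otherwise, we assume the following.

- **A1** The data follow Eq. 1, and $\rho$ may be any value in $[0,1)$.
- **A2** The summary is linear. It may depend on the design, but not on $\rho$ or on the responses.
- **A3** Prediction variances are evaluated at the true hyperparameters.

### 3.1 Summaries for Individualized Prediction

We first relate the loss to prediction.

**Lemma 1** *Suppose that several processes, with mutually independent noises, are each reduced by a summary with loss at most $\varepsilon<1$. Let $\xi$ be a scalar and $\zeta$ a vector of further data. Assume that $\xi$, $\zeta$ and the trends are jointly Gaussian and independent of the noise in the reduced replications. Then*
$$\operatorname{Var}(\xi\mid\zeta,\text{summaries})\le(1-\varepsilon)^{-1}\operatorname{Var}(\xi\mid\zeta,\text{full data}).$$
*For one process, the supremum of the variance ratio over $\rho$, Gaussian priors and $\xi$ is $1/(1-\Delta(W))$.*

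*Remarks on Lemma 1:* In the model of [1], take $\zeta$ to be the data of the unit of interest and $\xi$ its response at a new input. The bound then holds for all kernels and all transfer coefficients. The proof is in Section A.

The next lemma is the structural fact behind both constructions.

**Lemma 2** *Let $\Lambda$ be a set of locations, and let $X'$ be the part of $X$ belonging to some replications of length at least $s$. For $0<\eta<1$, there is a linear map $v\mapsto v'$ on $\mathbb R^\Lambda$, of rank at most $|\Lambda|/(s\eta)$, such that $v''=v-v'$ satisfies*
$$\|BX'v'\|\le\|BX'v\|,\qquad \|BX'v''\|^2\le\eta\|X'v''\|^2\le\frac{\eta}{1-\eta}\|(I-B)X'v\|^2 .$$

*Remarks on Lemma 2:* Outside a subspace of dimension $O(n/s)$, the averages of replications of length $s$ carry no more information than the deviations from those averages. The deviations are free of the shared offsets. They are captured for every $\rho$ by
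$$W_0=(I-B)X\mathbb R^n,\qquad \dim W_0\le n-1 .$$
The proof is in Section B.

**Theorem 1** *(Two thresholds) Let $n\ge2$.*

1. *For every $\varepsilon<1$, $L(n,\varepsilon)\ge 2n-1$.*
2. *Every design has a summary of dimension at most $2n-1$ with $\Delta(W)\le 1-1/272$.*
3. *$L(n,0)=n^2$.*

The proof is in Section C. Part 1 lets $\rho$ approach one, and the constant in part 2 is not optimized. Together they show that the guaranteed share of information jumps from zero to an absolute constant when one summary is added to $2n-2$.

### 3.2 The Optimal Trade-off Between Size and Loss

Define
$$\Psi_n(T)=\frac{T^2-(T-\log n)_+^2}{4\pi^2}.$$
The dependence of the weights on $\lambda$ is handled by the following approximation result, proved in Section D.

**Lemma 3** *For $\theta\ge2$, there is a space $\mathcal G$ of functions on $\{1,\dots,n\}$, of dimension at most $\Psi_n(\theta)+C\theta\log\theta$, with the following property. For every $\lambda\ge0$, some $g\in\mathcal G$ satisfies*
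$$\frac{\big(1-(1+\lambda s)g(s)\big)^2}{1+\lambda s}\le\min\{1,\ \theta^Ce^{-\theta}s\},\qquad 1\le s\le n. \tag{4}$$

The permitted error grows like $s$. Lemma 2 compensates for this with a factor of nearly $1/s$, which gives the main result.

**Theorem 2** *(Sharp size of a summary) For all $n\ge2$ and $0<\varepsilon\le e^{-2}$, with $T=\log(1/\varepsilon)$,*
$$\big|L(n,\varepsilon)-n\Psi_n(T)\big|\le CnT\log T. \tag{5}$$
*The lower bound also holds for pointwise prediction. Fix $\sigma^2$ and any nonsingular Gaussian prior for $f$. There is a design on which every summary of dimension below $n\Psi_n(T)-CnT\log T$ satisfies, for some $\rho$,*
$$\sum_{j=1}^n\operatorname{Var}(f_j\mid\Pi_Wy)>(1-\varepsilon)^{-1}\sum_{j=1}^n\operatorname{Var}(f_j\mid y).$$

The proof is in Section E. When $\varepsilon\to0$ with $\varepsilon\ge1/n$, Eq. 5 gives
$$L(n,\varepsilon)\sim \frac{n\log^2(1/\varepsilon)}{4\pi^2}.$$
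Solving for $\varepsilon$ gives the rate $\exp(-2\pi\sqrt\ell+O(\log\ell))$ stated in the introduction. For fixed $\varepsilon$, the covariance matrices in [1] therefore need to grow only by a constant factor per dimension, whatever the design.

The stationarity assumption in [1] allows far more than equicorrelation. No comparable guarantee holds in that generality.

**Theorem 3** *(General stationary noise) Let $n\ge6$ be even, let the locations be equally spaced, and put $h=n/2-1$. In Eq. 2, let $V$ be the noise covariance induced by an arbitrary nonsingular stationary covariance within replications. There is a design on which every summary with $\inf J_W(\mathbf 1)/J(\mathbf 1)>0$, the infimum taken over these covariances, has dimension at least $\binom{h}{\lfloor h/2\rfloor}$.*

Thus exponential size can be necessary even for a constant trend. The proof, in Section F, uses nearly singular covariances.

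## 4 CASE STUDY

The loss of the sample means can be computed exactly in a simple design. Take $M$ complete replications, and $M$ replications of length one at each location. Let $W=X\mathbb R^n$ and $v=\mathbf 1$.

By symmetry, the maximizer in Eq. 2 is a multiple of $X\mathbf 1$. Hence
$$J_W(\mathbf 1)=\frac{4nM}{(1+n\lambda)+(1+\lambda)},\qquad J(\mathbf 1)=\frac{nM}{1+n\lambda}+\frac{nM}{1+\lambda}.$$
For a constant trend with a diffuse prior, averaging therefore multiplies the variance by
$$\frac{J(\mathbf 1)}{J_W(\mathbf 1)}=\frac{(1+\kappa)^2}{4\kappa},\qquad \kappa=1+(n-1)\rho .$$
Table 1 uses $\rho=0.9$, the value in the simulations of [1].

TABLE 1: Variance inflation caused by the sample means

| $n$ | 10 | 30 | 100 |
|---|---|---|---|
| Inflation | 2.80 | 7.28 | 23.03 |

The inflation does not decrease with $M$. On this design, the construction in part 3 of Theorem 1 removes it entirely with $2n$ summaries.

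## 5 CONCLUSION

For equicorrelated heterogeneous replications, the sample means of SK can be far from sufficient. A constant number of linear summaries per location achieves any fixed accuracy, and the optimal number is $\log^2(1/\varepsilon)/(4\pi^2)$ to leading order when $1/n\le\varepsilon\to0$.

The results have three limits. The lower bounds do not apply to a procedure that first estimates $\rho$ from the raw data and then chooses its weights. We have not analyzed hyperparameter estimation from the summaries, or negative $\rho$. Finally, the error term in Eq. 5 can dominate at moderate accuracy, so the best guarantee with two or three summaries per location remains open.

## SUPPLEMENTARY MATERIALS

Throughout, *class* $i\ge0$ consists of the replications with $2^i\le s_k<2^{i+1}$, and $X_i$ is the corresponding part of $X$.

### A. Proof of Lemma 1

Condition on $\zeta$. Up to their means, write the stacked trends as $\Gamma u$ and $\xi$ as $\gamma^Tu$, where $u$ is standard normal. Let $\mathbf J$ and $\mathbf J_W$ be the block diagonal information matrices, including their scale factors.

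The two conditional variances are $\gamma^T(I+\Gamma^T\mathbf J_W\Gamma)^{-1}\gamma$ and $\gamma^T(I+\Gamma^T\mathbf J\Gamma)^{-1}\gamma$. Since $\mathbf J_W\succeq(1-\varepsilon)\mathbf J$,
$$I+\Gamma^T\mathbf J_W\Gamma\succeq(1-\varepsilon)(I+\Gamma^T\mathbf J\Gamma).$$
Inverting proves the inequality.

For sharpness, take $f=\xi v$ and let the prior variance of $\xi$ tend to infinity. The ratio tends to $J(v)/J_W(v)$. ∎

### B. Proof of Lemma 2

Restrict $X'$ to $\mathbb R^\Lambda$. Its nonzero columns, once normalized, form an orthonormal basis $(u_j)$ of its range. The number $\|Bu_j\|^2$ is the average of $1/s_k$ over the chosen replications that contain $j$, so it is at most $1/s$.

The compression of $B$ to this range therefore has trace at most $|\Lambda|/s$. Let $\Pi$ be its spectral projection for the eigenvalues above $\eta$. Then $\Pi$ has rank at most $|\Lambda|/(s\eta)$.

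Put $v'=(X')^+\Pi X'v$. The vectors $X'v'=\Pi X'v$ and $X'v''=(I-\Pi)X'v$ are orthogonal for both quadratic forms $B$ and $I-B$. This gives the first inequality.

By the choice of $\Pi$, we have $\|BX'v''\|^2\le\eta\|X'v''\|^2$. Consequently
$$(1-\eta)\|X'v''\|^2\le\|(I-B)X'v''\|^2\le\|(I-B)X'v\|^2 .\qquad∎$$

### C. Proof of Theorem 1

**Part 1.** Take one complete replication, and $M$ replications of length one at each location. Here $\ker B=W_0$ has dimension $n-1$. Let $\dim W\le2n-2$.

Suppose first that $\ker B\not\subseteq W$. Choose $v$ such that $(I-B)Xv$ is nonzero and orthogonal to $W\cap\ker B$. Then $J(v)\ge\|(I-B)Xv\|^2>0$ for all $\lambda$. As $\lambda\to\infty$, the maximizers in Eq. 2 stay bounded and their limit points lie in $W\cap\ker B$. Hence $J_W(v)\to0$ and $\Delta(W)=1$.

Otherwise $W=\ker B\oplus W_1$, with $W_1\subseteq\operatorname{range}B$ and $\dim W_1\le n-1$. Choose $v\ne0$ with $Xv\perp W_1$. At $\lambda=0$ we have $J_W(v)\le\|v\|^2$ and $J(v)=(M+1)\|v\|^2$.

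In both cases $\Delta(W)\ge M/(M+1)$, and $M$ is arbitrary.

**Part 2.** Call a replication *short* if $s_k<8$ and *long* otherwise. Let $X_\circ$ and $X_\bullet$ be the corresponding parts of $X$. Let $\Lambda$ be the set of locations that lie in more long replications than short ones. Write $v=a+b$, with $a\in\mathbb R^{\Lambda^c}$ and $b\in\mathbb R^\Lambda$. For all vectors in these two subspaces,
$$\|X_\bullet a\|\le\|X_\circ a\|,\qquad\|X_\circ b\|\le\|X_\bullet b\|. \tag{6}$$

Apply Lemma 2 on $\Lambda$, with $\eta=1/2$, in two ways.

- Applied to all long replications together, it gives $b=b'+b''$, where $b'$ ranges over a space $E$ with $\dim E\le|\Lambda|/4$.
- Applied to each class $i\ge3$, it gives $b=b_i'+b_i''$. The vectors $BX_ib_i'$ form a space $\mathcal Z_i$, and $\sum_i\dim\mathcal Z_i\le|\Lambda|/2$.

Define
$$\mathcal U=BX_\circ(\mathbb R^{\Lambda^c}\oplus E),\qquad W_1=\mathcal U\oplus\bigoplus_{i\ge3}\mathcal Z_i,\qquad W=W_0\oplus W_1 .$$
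Then $\dim W_1\le n$, so $\dim W\le2n-1$.

Put $w=\|(I-B)Xv\|$ and $p=\|\Pi_{\mathcal U}Xv\|$. Since $BX_\circ a\in\mathcal U$,
$$\|X_\circ a\|^2=\langle X_\circ a,Xv\rangle\le\|X_\circ a\|(p+w).$$
Eq. 6 now gives $\|X_\bullet a\|\le p+w$, and hence $\|(I-B)X_\bullet b\|\le p+2w$.

Consider the residual $e=BXv-\Pi_{W_1}Xv$. By Eq. 6 and Lemma 2, its short part has norm at most
$$\|X_\circ b''\|\le\|X_\bullet b''\|\le\sqrt2\,(p+2w).$$
Its long part has norm at most
$$\|X_\bullet a\|+\Big(\sum_i\|BX_ib_i''\|^2\Big)^{1/2}\le2p+3w .$$
Therefore $\|e\|^2\le16p^2+27w^2$.

The summands of $W$ lie in mutually orthogonal $V$-invariant subspaces, so their informations add. In particular, $J_W(v)=w^2+J_{W_1}(v)$.

For each summand of $W_1$, the spectrum of $V$ on the invariant subspace lies in some interval $[\mu,8\mu]$. For $\mathcal U$ we may take $\mu=1+\lambda$. If $z$ is the projection of $Xv$ on the summand, testing Eq. 2 with $z/(8\mu)$ shows that its information is at least $\|z\|^2/(8\mu)$. Hence
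$$\|\Pi_{W_1}Xv\|_{V^{-1}}^2\le8J_{W_1}(v),\qquad \frac{p^2}{1+\lambda}\le8J_{W_1}(v).$$
Finally, $V\succeq(1+\lambda)I$ on the range of $B$, so
$$J(v)\le w^2+2\|\Pi_{W_1}Xv\|^2_{V^{-1}}+\frac{2\|e\|^2}{1+\lambda}\le55w^2+272J_{W_1}(v)\le272J_W(v).$$

**Part 3.** Let $X^{(s)}$ be the part of $X$ belonging to the replications of length $s$. Then
$$V^{-1}Xv=(I-B)Xv+\sum_{s=1}^n\frac{BX^{(s)}v}{1+\lambda s}.$$
The functions $1$ and $(1+\lambda s)^{-1}$, $1\le s\le n$, are linearly independent. By Eq. 3, $\Delta(W)=0$ if and only if $W$ contains $W_0$ and the range of every $BX^{(s)}$.

These spaces are mutually orthogonal. Their dimensions total at most $(n-1)+n(n-1)+1=n^2$.

Suppose that all $s$-subsets occur equally often, with each location in $M$ of them. Counting pairs of locations gives
$$(X^{(s)})^TBX^{(s)}=\frac Ms\Big(\frac{n-s}{n-1}I+\frac{s-1}{n-1}\mathbf 1\mathbf 1^T\Big). \tag{7}$$
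This matrix has rank $n$ for $s<n$. So the design of all nonempty subsets attains $n^2$. ∎

### D. Proof of Lemma 3

Let $\phi(z)=\log\coth(|z|/2)$. This function is even, decreases in $|z|$, and has integral $\pi^2/2$. It satisfies $\phi(z)\le\log(1+2/|z|)$, and $\phi(z)\le Ce^{-|z|}$ for $|z|\ge\log2$. For $s,\tau>0$,
$$\log\Big|\frac{s-\tau}{s+\tau}\Big|=-\phi(\log s-\log\tau).$$
Define the nodes
$$\tau_j=\exp(\theta-2\pi\sqrt j),\qquad j\ge1. \tag{8}$$

Put $s_*=\min(n,e^\theta)$. Let $r(s)=\prod_j(s-\tau_j)/(s+\tau_j)$, with the product taken over the nodes in $[1/(2\theta),\,2\theta s_*]$. By Eq. 8, there are at most $\Psi_n(\theta)+C\theta\log\theta$ such nodes. We claim that
$$r(s)^4\le\theta^Ce^{-\theta}s\qquad\text{for } 1/2\le s\le2s_*. \tag{9}$$

To prove this, put $x=\theta-\log s$ and
$$\tilde\phi(z)=\min\{\phi(z),\log\theta\}\,\mathbb 1\{|z|\le\log\theta\}.$$
The bounds on $\phi$ give $\int\tilde\phi=\pi^2/2-O(1/\theta)$.

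The function $F(y)=\tilde\phi(x-2\pi\sqrt y)$ is unimodal on $[0,\infty)$ and bounded by $\log\theta$. Every $j\ge1$ with $F(j)>0$ contributes a factor to $r$. Hence
$$-\log|r(s)|\ge\sum_{j\ge1}F(j)\ge\int_0^\infty F(y)\,dy-2\log\theta .$$
Substituting $z=2\pi\sqrt y$ and using the evenness of $\tilde\phi$,
$$\int_0^\infty F(y)\,dy=\frac1{2\pi^2}\int_0^\infty\tilde\phi(x-z)\,z\,dz\ge\frac{x}{2\pi^2}\int\tilde\phi\ge\frac x4-C .$$
This proves Eq. 9.

We now define $\mathcal G$. Let $Q(s)$ be the product of $s+\tau_j$ over the nodes of $r$, and of $s+t_*$ over the powers of two $t_*\in[1/2,4s_*]$. Put $d=\lceil\theta\rceil$. Let $\mathcal G$ be spanned by the powers $s^l$ with $|l|\le d$ and by the functions $P/Q$ with $\deg P<\deg Q$, all set to zero for $s>s_*$. Its dimension is as claimed.

For $s>s_*$, Eq. 4 is trivial because $e^{-\theta}s>1$. For $s\le s_*$ there are three cases.

*Case $\lambda\le1/(2s_*)$.* Truncate the expansion of $1/(1+\lambda s)$ in powers of $\lambda s$ after $d$ terms. Then $|1-(1+\lambda s)g(s)|\le2^{-d}$, which suffices.

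*Case $\lambda\ge2$.* The expansion in powers of $1/(\lambda s)$ gives the same bound.

*Remaining case.* Here $t=1/\lambda\in(1/2,2s_*)$. Choose a power of two $t_*\in[t,2t)$, and put $R(s)=r(s)\,s/(s+t_*)$.

If $t=t_*$ or $t$ is a node of $r$, take $g(s)=t/(s+t)$, which has no error. Otherwise take
$$g(s)=\frac t{s+t}\Big(1-\frac{R(s)}{R(-t)}\Big).$$
This function vanishes at infinity and its pole at $-t$ cancels, so it belongs to $\mathcal G$. Since $r(-t)=1/r(t)$,
$$|1-(1+\lambda s)g(s)|=|r(s)r(t)|\,\frac{s}{s+t_*}\,\frac{t_*-t}{t}\le|r(s)r(t)|\,\frac s{s+t}.$$
The left side of Eq. 4 is therefore at most one. By Eq. 9, it is also at most
$$\theta^Ce^{-\theta}\,s\,\frac{(st)^{3/2}}{(s+t)^3}\le\theta^Ce^{-\theta}s.\qquad∎$$

### E. Proof of Theorem 2

**Upper bound.** We split $BX_i=Z_i+Y_i$ in each class. For $i\le6$, take $Y_i=0$. For $i\ge7$, apply Lemma 2 on all locations with $\eta_i=(i+1)^22^{-i}\le1/2$, and put $Z_iv=BX_iv'$ and $Y_iv=BX_iv''$. Then
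$$\sum_i\operatorname{rank}Z_i\le8n,\qquad\|Z_iv\|\le\|BX_iv\|,\qquad\|Y_iv\|^2\le2\eta_i\|(I-B)X_iv\|^2 .$$

Put $Y=\sum_iY_i$ and $d=\lceil T\rceil$, and take $\mathcal G$ from Lemma 3. Let $W$ be spanned by $W_0$, the ranges of $N^lZ_i$ for $0\le l<d$, and the ranges of $g(N)Y$ for $g\in\mathcal G$. Then
$$\dim W\le n(1+8d+\dim\mathcal G).$$
We approximate each term of
$$V^{-1}Xv=(I-B)Xv+\sum_iV^{-1}Z_iv+V^{-1}Yv .$$
The first term lies in $W$.

On the range of $B$ in class $i$, the operator $V=I+\lambda N$ has spectrum in $[\mu_i,2\mu_i]$, where $\mu_i=1+2^i\lambda$. The vector
$$V^{-1}\Big[I-\Big(I-\frac{2V}{3\mu_i}\Big)^d\Big]Z_iv$$
lies in $W$. Its squared $V$-distance from $V^{-1}Z_iv$ is at most
$$9^{-d}\|Z_iv\|^2/\mu_i\le2\cdot9^{-d}\|BX_iv\|_{V^{-1}}^2 .$$
These errors are $V$-orthogonal, so they total at most $2\cdot9^{-d}J(v)$.

For the last term, take $g$ from Lemma 3. Then
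$$\|V^{-1}Yv-g(N)Yv\|_V^2\le\sum_{i\ge7}2\eta_i\min\{1,\theta^Ce^{-\theta}2^{i+1}\}\,\|(I-B)X_iv\|^2\le\theta^{C}e^{-\theta}J(v).$$
In the last step, use the second entry of the minimum for $i\le2\theta$ and the first entry for $i>2\theta$.

By Eq. 3,
$$\Delta(W)\le4\cdot9^{-d}+2\theta^Ce^{-\theta}.$$
This is at most $\varepsilon$ for $\theta=T+C'\log T$, with $C'$ a large absolute constant. Since $\Psi_n(\theta)\le\Psi_n(T)+CT\log T$, the upper bound follows.

**Lower bound.** For bounded $T$ the claim is vacuous once $C$ is large. We may therefore assume that $T$ is large, and we put $\theta=T-20\log T$.

*Step 1: the lengths.* Take the nodes of Eq. 8 that lie in $[\theta^4,n/4]$ and round them up to integers. In the rest of this proof, $s_1,\dots,s_q$ denote these integers. They are at most $n/2$, and counting gives
$$\Psi_n(T)-CT\log T\le q\le\theta^2 .$$
We may assume $q\ge3$, since otherwise the claim is again vacuous.

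Put $\delta_a=\prod_{b\ne a}(s_a-s_b)/(s_a+s_b)$. We claim that
$$|\delta_a|^{-1}\le Ce^{\theta/4}s_a^{-1/4}. \tag{10}$$

Consider first an unrounded node $\tau_j$, and put $x=2\pi\sqrt j$. The function $y\mapsto\phi(x-2\pi\sqrt y)$ increases up to the integer $j$ and decreases afterwards. Its sum over the other positive integers is therefore at most its integral, which is
$$\frac1{2\pi^2}\int_0^\infty\phi(x-z)\,z\,dz\le\frac x4+C .$$

Next consider the rounding. The logarithms of the chosen nodes are at least $2\pi^2/\theta$ apart, and rounding raises each by at most $\theta^{-4}$. So the $s_a$ are distinct, with logarithms at least $1/\theta$ apart. Since $|\phi'(z)|\le1/|z|$, each of the at most $\theta^2$ terms in the sum changes by at most $\theta^{-3}$. As $e^x=e^\theta/\tau_j$ and $\tau_j\ge s_a/2$, Eq. 10 follows.

*Step 2: a Cauchy matrix.* The inverse of the matrix with entries $1/(s_a+s_b)$ has entries $4s_as_b/((s_a+s_b)\delta_a\delta_b)$ [14]. Let $G_{ab}=\sqrt{s_a}/(s_a+s_b)$. By Eq. 10,
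$$|(G^{-1})_{ba}|=\frac{4s_b\sqrt{s_a}}{(s_a+s_b)|\delta_a\delta_b|}\le Ce^{\theta/2}\,\frac{s_a^{1/4}s_b^{3/4}}{s_a+s_b}\le Ce^{\theta/2}.$$
Hence $\|G^{-1}\|\le Cqe^{\theta/2}$.

*Step 3: the design.* For each $a$, include all $s_a$-subsets equally often, so that every location lies in $M$ of them. Choose the common value $M$ to be at least $\sigma^2\|K^{-1}\|$, where $K$ is the prior covariance. Eq. 7 gives
$$\|BX^{(s_a)}v\|^2\ge \frac{M}{2s_a}\|v\|^2 .$$

At $\lambda=1/s_b$, define
$$H_b=X-V^{-1}X=\sum_a\frac{s_a}{s_a+s_b}BX^{(s_a)} .$$
The map $H(v_1,\dots,v_q)=\sum_bH_bv_b$ satisfies
$$\|H(v_1,\dots,v_q)\|^2\ge\frac M2\sum_a\Big\|\sum_bG_{ab}v_b\Big\|^2\ge cMq^{-2}e^{-\theta}\sum_b\|v_b\|^2 .$$
So all $qn$ squared singular values of $H$ are at least $cMq^{-2}e^{-\theta}$.

*Step 4: an arbitrary summary.* Let $\dim W\le(q-2)n$, and put $W'=W+X\mathbb R^n$. Then $\dim W'\le(q-1)n$, and the Eckart–Young theorem gives
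$$\sum_b\|(I-\Pi_{W'})H_b\|_F^2\ge cnMq^{-2}e^{-\theta}.$$
Since $V\succeq I$, Eq. 3 shows that at $\lambda=1/s_b$ the $b$th term is at most $\operatorname{tr}(J-J_W)$. Thus, for some $b$,
$$\operatorname{tr}(J-J_W)\ge cnMq^{-3}e^{-\theta}.$$

Fix that value of $\lambda$. Up to a common factor, the two posterior precision matrices are
$$P=J+\sigma^2(1-\rho)K^{-1},\qquad P_W=J_W+\sigma^2(1-\rho)K^{-1}.$$
On the replications of length $s_b$ we have $V\preceq2I$. Hence $(M/2)I\preceq P\preceq2qMI$. Using $P_W^{-1}-P^{-1}\succeq P^{-1}(P-P_W)P^{-1}$, we obtain
$$\frac{\operatorname{tr}P_W^{-1}}{\operatorname{tr}P^{-1}}\ge1+cq^{-5}e^{-\theta}\ge1+cT^{10}\varepsilon>\frac1{1-\varepsilon}.$$
This is the statement about pointwise prediction. By Lemma 1, it also implies $\Delta(W)>\varepsilon$, which completes Eq. 5. ∎

### F. Proof of Theorem 3

Label the locations $0,\dots,n-1$. For each $A\subseteq\{1,\dots,h\}$ of size $\lfloor h/2\rfloor$, include one replication on
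$$S=\{0,n-1\}\cup A\cup(n-1-A).$$
Fix one such $S$, and define
$$u_S(z)=1+z^{n-1}+\frac1n\sum_{j\in S\setminus\{0,n-1\}}z^j .$$

The function $e^{-\mathrm i(n-1)\omega/2}u_S(e^{\mathrm i\omega})$ is real. It differs from $2\cos((n-1)\omega/2)$ by less than one, so it has $n-1$ distinct zeros $\omega_l\in(0,2\pi)$.

Consider the stationary covariance $\Sigma_0(j,j')=\sum_l\cos(\omega_l(j-j'))$. Its null vectors are the coefficient vectors of the polynomials of degree below $n$ that vanish at every $e^{\mathrm i\omega_l}$. These are the multiples of $u_S$.

No other replication contains $S$. The induced matrix $V_0$ therefore has a one-dimensional kernel, spanned by the coefficient vector of $u_S$ placed in replication $S$.

Now use the covariance $\Sigma_0+\eta I$ and let $\eta\downarrow0$. Since $u_S(1)\ne0$, we have $J(\mathbf 1)\to\infty$. If $W$ does not contain the kernel vector, then $V_0$ is positive definite on $W$, and $J_W(\mathbf 1)$ stays bounded.

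So $W$ must contain the kernel vector for every $S$. These vectors lie in different replications and are linearly independent. ∎
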